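# Stability Annealing Selects the Implicit Bias of Adam on Deep Networks: Barrier Limits and the Full Rate Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Whether Adam prefers Euclidean or $\ell_\infty$ margins depends on its stability constant $\epsilon$. X. Wang et al. (2026) found intermediate biases by annealing $\epsilon$, for linear predictors and an update without moving averages. We determine what annealing does to discrete-time full-batch Adam on deep networks. The networks are smooth and nearly homogeneous of degree $H$, which allows GELU and SiLU activations, biases, and residual connections. The bias depends on the schedule through one rate, $\kappa=\lim\log(1/\epsilon_t)/S_t^H\in[0,\infty]$, where $S_t$ is the sum of the stepsizes. At every rate, a run that separates the data does one of two things. Either it converges in direction to a KKT point of a Burg-type barrier program, or its limit directions are KKT points for the $\ell_\infty$ margin. The second outcome is impossible below a positive threshold rate. Directional convergence is a conclusion, and for every rate below the best $\ell_\infty$ margin an open set of initializations converges to global minimizers of the barrier program. The same results hold for a damped form of Muon.

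## 1 Introduction

Two limits of Adam on homogeneous networks are known. With a fixed stability constant and no momentum, the method inherits the Euclidean bias of gradient descent (B. Wang et al. 2021). With no stability constant and decaying stepsizes, its direction is stationary for the $\ell_\infty$ margin, provided that the direction converges (Gronich and Vardi 2026a).

X. Wang et al. (2026) showed that a whole path lies between the two geometries. For linear predictors, the update $-\nabla L/(|\nabla L|+\epsilon_0e^{-\kappa S_t})$ selects the minimizer of a barrier among separators of margin $\kappa$. Their proof rests on a concave dual objective built from a fixed data matrix, and a network has no such objective. They also left open whether the path survives Adam's moving averages.

We ask what the stability schedule selects when Adam itself (Kingma and Ba 2015) trains a deep network. With $g_t=\nabla L(w_t)$ and $m_{-1}=v_{-1}=0$, the iteration is

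$$
\begin{gathered}
m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^{2},\\
w_{t+1}=w_t+\eta_td_t,\qquad d_t=-\frac{\hat m_t}{\sqrt{\hat v_t}+\epsilon_t},\qquad S_t=\sum_{s<t}\eta_s .
\end{gathered}\tag{1}
$$

Operations act on coordinates, $0/0=0$, and $0\le\beta_1\le\beta_2<1$. Hats denote division by $1-\beta_1^{t+1}$ and $1-\beta_2^{t+1}$. All results also hold without this bias correction.

There are three contributions. First, Theorem 1 classifies the separating runs of (1) at every annealing rate, including the critical ones. It shows that the barrier path persists at any depth, once $\log(1/\epsilon_t)$ grows like $S_t^H$. Second, Theorem 2 gives explicit initializations from which the barrier limit is reached, with no assumption on the trajectory. Third, Theorem 3 transfers both results to matrix updates. To our knowledge, Theorem 1 is the first to prove, for a general class of deep networks, that Adam converges in direction to a stationary point of a fixed non-Euclidean program.

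## 2 Related Work and Problem Setup

Gradient descent maximizes the Euclidean margin of linear predictors (Soudry et al. 2018). On homogeneous networks its limit directions are KKT points (Lyu and Li 2020), and definability makes the direction of gradient flow converge (Ji and Telgarsky 2020). Cai et al. (2025) extend this theory to nearly homogeneous networks. We use their notions of near-homogeneity and homogenization. Tsilivis et al. (2025) treat steepest descent in other norms.

For Adam with $\epsilon=0$, Zhang, Zou, and Cao (2024) prove an $\ell_\infty$ bias on linear models. Gronich and Vardi (2026a) prove it on smooth homogeneous networks, in continuous time and assuming directional convergence. Gronich and Vardi (2026b) show that larger stepsizes can make the bias depend on the trajectory. For fixed $\epsilon$ and linear models, Fan and Szepesvári (2026) quantify the passage from one geometry to the other. None of these works anneals $\epsilon$.

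The closest work is X. Wang et al. (2026), which follows the mirror-descent analysis of S. Wang and Klabjan (2025). The annealing idea and the barrier are theirs, and we reuse their dual objective in one local step. Our energy is a time-dependent relative of the Lyapunov function of Chen et al. (2024) for Lion with weight decay. Lemmas 2 and 3 adapt moving-average estimates of Xie and Li (2024) and Zhang, Zou, and Cao (2024). The finite-length argument follows the pattern of Kurdyka (1998) and Absil, Mahony, and Andrews (2005).

**Network assumptions.** Let $f_1,\dots,f_n:\mathbb R^N\to\mathbb R$ be the signed outputs on the training set. With several classes, they are the differences between the correct logit and each other logit. Write $\|\cdot\|$ for the Euclidean norm and $[w]=1+\|w\|$. Each $f_i$ has a locally Lipschitz gradient, and all are definable in one o-minimal structure containing $\exp$. For an integer $H\ge1$,

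$$
\|\nabla f_i\|\le C[w]^{H-1},\qquad \|\nabla^2f_i\|\le C[w]^{2H-2}\ \text{a.e.},\qquad |w^\top\nabla f_i-Hf_i|\le C[w]^{H-1}.\tag{2}
$$

Every $H$-homogeneous function with locally Lipschitz gradient satisfies (2). Direct differentiation shows that (2) is preserved by sums, where the degree is the larger one, and by products, where degrees add. It is also preserved by any activation $\phi$ for which $\phi'$, $\phi''$, and $x\phi'(x)-\phi(x)$ are bounded. Softplus, SiLU, and GELU qualify and are definable (for GELU, see Speissegger 1999). Fully connected, convolutional, and residual networks with these activations and with biases are therefore covered, with $H$ equal to the depth.

**Loss.** For a partition of $\{1,\dots,n\}$ into groups $I$ and weights $a_I>0$, let

$$
L(w)=\sum_Ia_I\,\chi\Big(\sum_{i\in I}e^{-f_i(w)}\Big),\qquad \chi(x)=x\quad\text{or}\quad\chi(x)=\log(1+x).\tag{3}
$$

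This includes the exponential, logistic, and cross-entropy losses.

**Stepsizes.** The $\eta_t$ are positive and nonincreasing, $S_t\to\infty$, and for some $\delta\in(0,1]$,

$$
\eta_t(1+S_t)^{H-1}=O(\theta_t),\qquad\theta_t:=(1+S_t)^{-\delta}.\tag{4}
$$

For $\eta_t=\eta_0(t+1)^{-a}$, these conditions hold when $1-1/H<a\le1$, with any $\eta_0>0$.

**Annealing rate.** For $\epsilon_t>0$, define

$$
T_t=e+\sum_{s<t}\frac{\eta_s}{\epsilon_s},\qquad\rho_t=(\log T_t)^{1/H},\qquad\sigma_t=\frac1{H\rho_t^{H-1}T_t\epsilon_t}.\tag{5}
$$

Here $T_t$ is the time accumulated by gradient descent with stepsizes $\eta_s/\epsilon_s$. The number $\rho_t$ is the corresponding parameter scale, and $\sigma_t$ is its speed in $S_t$-time. The schedule has *finite rate* $\kappa=\sigma^H\ge0$ if, after decreasing $\delta$ if necessary,

$$
T_t\to\infty,\qquad\sigma_t=\sigma+O(\rho_t^{-\delta}).\tag{6}
$$

Then $\rho_t/S_t\to\sigma$ (Appendix A). The schedule has *rate* $\kappa=\infty$ if $\log(1/\epsilon_t)/S_t^H\to\infty$, which allows $\epsilon_t=0$. In that case we put $\rho_t=S_t$. Every schedule below is assumed to have a rate.

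**Proposition 1 (Power schedules).** *A constant $\epsilon>0$ has rate $0$. For $\kappa_0,p>0$, the schedule $\epsilon_t=\epsilon_0\exp(-\kappa_0S_t^p)$ has rate $0$ if $p<H$, rate $\kappa_0$ if $p=H$, and rate $\infty$ if $p>H$.*

## 3 Barrier Geometry of a Deep Network

### 3.1 Homogenization

By (2), $\partial_\rho[\rho^{-H}f_i(\rho u)]=O(\rho^{-2})$ uniformly for bounded $u$. Hence $\rho^{-H}f_i(\rho u)=\bar f_i(u)+O(1/\rho)$ for a locally Lipschitz $H$-homogeneous function $\bar f_i$. Put

$$
\gamma(u)=\min_i\bar f_i(u),\qquad\gamma_\infty=\max_{\|u\|_\infty\le1}\gamma(u).
$$

An index $i$ is *active* at $u$ if $\bar f_i(u)=\gamma(u)$. Let $\mathcal D_i(u)$ be the set of limits of $\rho_k^{1-H}\nabla f_i(\rho_ku_k)$ with $u_k\to u$ and $\rho_k\to\infty$. We state KKT conditions with these limiting gradients.

For a homogeneous network, $\bar f_i=f_i$ and $\mathcal D_i(u)=\{\nabla f_i(u)\}$, so the conditions are the classical ones. For a softplus, SiLU, or GELU multilayer perceptron, $\bar f_i$ is the ReLU network that keeps only the first-layer biases. Then $\mathcal D_i(u)=\{\nabla\bar f_i(u)\}$ wherever no preactivation vanishes. At a kink, $\mathcal D_i(u)$ can contain vectors outside the Clarke subdifferential.

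### 3.2 The Barrier Program and KKT

Let $B(x)=\sum_j[-|x_j|-\log(1-|x_j|)]$ be the barrier of X. Wang et al. (2026). On $\Omega_\sigma=\{u:\sigma\|u\|_\infty<1\}$, put $B_\sigma(u)=\sigma^{-2}B(\sigma u)$, with $B_0(u)=\frac12\|u\|^2$. This function is convex and nonnegative, and its sublevel sets are compact in $\Omega_\sigma$. Its gradient and the inverse of its gradient are

$$
\nabla B_\sigma(u)=\frac{u}{1-\sigma|u|},\qquad J_\sigma(q)=\frac q{1+\sigma|q|}.\tag{7}
$$

The program at rate $\kappa=\sigma^H$ is

$$
\min_{u\in\Omega_\sigma}B_\sigma(u)\quad\text{s.t.}\quad\bar f_i(u)\ge1\ \ \forall i.\tag{8}
$$

A feasible $u$ is a *KKT point* if there are $\lambda_i\ge0$ and $z_i\in\mathcal D_i(u)$ with

$$
\nabla B_\sigma(u)=\sum_i\lambda_iz_i,\qquad\lambda_i(\bar f_i(u)-1)=0.\tag{9}
$$

At $\kappa=0$, program (8) is Euclidean margin maximization. At $\kappa>0$, the substitution $x=\sigma u$ turns it into minimization of $B(x)$ subject to $\gamma(x)\ge\kappa$. For linear predictors this is the program of X. Wang et al. (2026). For networks it is nonconvex.

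### 3.3 The $\ell_\infty$ Endpoint

Call $x$ an *$\ell_\infty$-KKT point* if $\|x\|_\infty=1$, $\gamma(x)>0$, and $\xi^\top x=\|\xi\|_1$ for some convex combination $\xi$ of vectors $z_i\in\mathcal D_i(x)$ with $i$ active.

Only some of these combinations arise from the loss. Let $\Lambda=-\log L$. For $\gamma(u)>0$, let $\mathcal D(u)$ be the set of limits of $\rho_k^{1-H}\nabla\Lambda(\rho_ku_k)$ with $u_k\to u$ and $\rho_k\to\infty$. Call $x$ *critical* if $\|x\|_\infty\le1$, $\gamma(x)>0$, and $\|\xi\|_1\le H\gamma(x)$ for some $\xi\in\mathcal D(x)$.

**Proposition 2 (Critical margins).** *Every critical point is an $\ell_\infty$-KKT point. The set $\mathcal C=\{\gamma(x):x\text{ critical}\}$ is a finite subset of $(0,\gamma_\infty]$.*

The set $\mathcal C$ depends only on the network, the data, and the loss. Propositions 1 and 2 are proved in Appendix A.

## 4 A Primal Energy Gives the Rate Diagram

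A nonconvex model need not fit its data, so some hypothesis on the run is necessary. We say that a run *separates* if

$$
\text{some cluster point }\bar u\text{ of }u_t:=w_t/\rho_t\text{ has }\gamma(\bar u)>0.
$$

This follows from the usual late-phase assumptions, such as (T1) and (T2) of Gronich and Vardi (2026b).

**Proposition 3 (Separation).** *A run separates if $L(w_t)\to0$ and $\liminf_t\min_if_i(w_t)/\|w_t\|^H>0$.*

**Theorem 1 (Rate diagram of Adam).** *Under the assumptions of Section 2, let the schedule have rate $\kappa\in[0,\infty]$. Every separating run of (1) satisfies exactly one of the following.*

**(A) Barrier limit.** *The rate is finite, $\sum_t\|u_{t+1}-u_t\|<\infty$, and $u_t$ converges to a KKT point $u_*$ of (8). Moreover $\gamma(u_*)=1$ and $\|\nabla L(w_t)\|=\Theta(\sigma_t\epsilon_t)$. If $\mathcal D_i(u_*)$ is a singleton for every active $i$, as it is for homogeneous networks, then also*

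$$
\frac{-\nabla L(w_t)}{\sigma_t\epsilon_t}\to\nabla B_\sigma(u_*),\qquad\frac{d_t}{\sigma_t}\to u_*.\tag{10}
$$

**(B) $\ell_\infty$ limit.** *The margin $\gamma(w_t/S_t)$ converges to a value in $\mathcal C\cap(0,\kappa]$, and every cluster point of the bounded sequence $w_t/S_t$ is an $\ell_\infty$-KKT point.*

*In particular, (A) holds if $\kappa<\min\mathcal C$, and (B) holds if $\kappa\ge\gamma_\infty$.*

For $\epsilon_t=\epsilon_0\exp(-\kappa_0S_t^p)$, the theorem reads as follows.

| Schedule | Behavior of a separating run |
|---|---|
| $p<H$, or constant $\epsilon$ | The direction converges to a Euclidean KKT direction |
| $p=H$ and $\kappa_0<\min\mathcal C$ | $w_t/S_t$ converges to a KKT point of $\min\{B(x):\gamma(x)\ge\kappa_0\}$ |
| $p=H$ and $\min\mathcal C\le\kappa_0<\gamma_\infty$ | The same, unless the run is caught at a critical margin at most $\kappa_0$ |
| $p=H$ and $\kappa_0\ge\gamma_\infty$; or $p>H$; or $\epsilon=0$ | All limit directions are $\ell_\infty$-KKT points |

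The exponential schedule $p=1$, which traces the barrier path for linear predictors, thus gives only the Euclidean bias once $H\ge2$.

The next theorem needs no hypothesis on the trajectory.

**Theorem 2 (The barrier path is attained).** *Under the assumptions of Section 2, let $0\le\kappa<\gamma_\infty$.*

1. *For each compact $V\subset\{u\in\Omega_\sigma:\gamma(u)>1\}$ there is $R_0$ such that (A) holds whenever $w_0=Ru$ with $u\in V$ and $R\ge R_0$.*
2. *There is a nonempty open set of initializations for which (A) holds and $u_*$ is a global minimizer of (8).*

Part 1 covers every initial direction whose $\ell_\infty$-normalized margin exceeds $\kappa$.

*Principal proof chain.* Define

$$
P(u,\rho)=H\rho^{H-2}e^{\rho^H}L(\rho u).
$$

This function does not involve the schedule, and (5) is chosen so that

$$
q_t:=-\frac{g_t}{\sigma_t\epsilon_t}=-\nabla_uP(u_t,\rho_t).
$$

Let $h_t=1-\rho_t/\rho_{t+1}$. While $q_t$ is bounded and $u_t$ stays in a compact subset of $\{\gamma>0\}$, Adam takes the form

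$$
u_{t+1}-u_t=h_t\big(J_\sigma(q_t)-u_t+O(\rho_t^{-\delta})\big).\tag{11}
$$

Since $u_t=J_\sigma(\nabla B_\sigma(u_t))$ and $J_\sigma$ is monotone, this is a descent step for $B_\sigma+P$.

As $\rho$ grows, $P$ becomes a hard constraint and its curvature diverges. Its explicit drift is nevertheless small, because near-homogeneity gives $\rho\,\partial_\rho P=O(1/\rho)$. Adding $\rho^{-\delta/2}$ therefore produces a decreasing energy.

Two bounds then sustain each other. Bounded energy keeps $u_t$ away from the boundary of $\Omega_\sigma$. Away from that boundary, sign-like steps lower the loss faster than the schedule requires, which keeps $q_t$ bounded. Treating $\rho^{-\delta/4}$ as one more coordinate makes the energy a single definable function on a bounded set, and Kurdyka's inequality gives finite length.

A run that never enters this regime must cross every noncritical margin level below $\kappa$ upward only. Since $\mathcal C$ is finite, this leads to (B). Appendices B and C contain the complete proofs.

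**Transfer from the memoryless update.** In case (A), Lemma 3 gives $d_t+g_t/(|g_t|+\epsilon_t)=O(\theta_t)$. This is the residual that X. Wang et al. (2026) did not see vanish in their finite-horizon experiments. It does vanish asymptotically.

**Stepsize scope.** The exponent $1-1/H$ cannot be lowered in Theorem 2. Suppose that $0\le a<1-1/H$, that $\beta_2>0$, and that $w_t/S_t$ converges to a point of positive margin. Then $\|g_t\|\le\exp(-ct^{(1-a)H})$ eventually, so $\|m_t\|=O(\beta_2^t)$. Every coordinate that ever moves eventually has $\sqrt{v_t}\ge c\beta_2^{t/2}$. Hence $w_t$ is bounded, a contradiction. This agrees with the continuous-time loss rates of Gronich and Vardi (2026b).

## 5 Matrix Updates

Arrange $w$ into matrix blocks. *Damped Muon* forms $d_t$ from $-\hat m_t$ by replacing each singular value $\varsigma$ of each block with $\varsigma/(\varsigma+\epsilon_t)$. For $\epsilon_t=0$ this is Muon with exact orthogonalization. Mustafi, Mukherjee, and Sriperumbudur (2026) also study smoothed polar maps.

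**Theorem 3 (Spectral barrier).** *Theorems 1 and 2 hold for damped Muon with any $\beta_1\in[0,1)$. Here $\|\cdot\|_\infty$ is the largest singular value over all blocks, $\|\cdot\|_1$ is the sum of all singular values, and $B$ and the maps (7) act on singular values.*

The proof is in Appendix D.

## 6 Limitations and Conclusions

The results are asymptotic and concern full-batch training. They give no rate of convergence for the direction. The assumptions exclude exact ReLU activations, normalization layers, and softmax attention. Outside Theorem 2(2) the limits are only KKT points, in the sense of Section 3.1. In case (B) the margin converges, but we do not claim that the direction does.

Within this scope, the Euclidean and $\ell_\infty$ biases of Adam are the two ends of one family at every depth. The schedule chooses a member of the family through $\kappa$, and the depth fixes the scale $S_t^H$ on which $\kappa$ is measured. Below the smallest critical margin, annealing also forces the direction of every separating run to converge.

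## Appendix A. Tools and Static Proofs

The letters $C,c$ denote positive constants that may change from line to line. We write $\Lambda_t=\Lambda(w_t)$, $f_{\min}=\min_if_i$, and $x_+=\max(x,0)$.

**Kurdyka's inequality** (Kurdyka 1998, Theorem 1). Let $Y$ be a differentiable definable function on a bounded open set, and let $y\in\mathbb R$. There are $\nu>0$ and an increasing $C^1$ function $\psi:(0,\nu)\to(0,\infty)$ such that

$$
\psi'(Y-y)\,\|\nabla Y\|\ge1\qquad\text{wherever }y<Y<y+\nu.
$$

No regularity at the boundary is needed. The derivative $\psi'$ is definable, hence monotone near zero. After shrinking $\nu$ we may therefore take $\psi$ concave, replacing it by a linear function if $\psi'$ is bounded.

Call $y$ an *asymptotic critical value* if $Y\to y$ and $\nabla Y\to0$ along some sequence. These values form a definable set. By the inequality this set contains no interval, so it is finite.

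**Crossings.** Suppose that a bounded real sequence has increments tending to zero, and that $c$ lies strictly between its lower and upper limits. Then it steps from $[c,\infty)$ into $(-\infty,c)$ infinitely often, and it tends to $c$ along those times.

**Lemma 1 (Loss estimates).**

*(a) Globally, $\|\nabla\Lambda\|\le C[w]^{H-1}$, $\ \|\nabla^2\Lambda\|+\|\nabla^2L\|/L\le C[w]^{2H-2}$ a.e., and $|\Lambda_+-(f_{\min})_+|\le C$.*

*(b) Where $f_{\min}\ge0$, we have $\nabla\Lambda=\sum_i\pi_i\nabla f_i$ with $0\le\pi_i\le Ce^{f_{\min}-f_i}$ and $\sum_i\pi_i=1+O(e^{-f_{\min}})$. Moreover $w^\top\nabla\Lambda=H\Lambda+O([w]^{H-1})$ there.*

*Proof.* Both choices of $\chi$ satisfy $x^2|\chi''|\le x\chi'\le\chi$. The first and second derivatives of $L$ with respect to $(f_1,\dots,f_n)$ are therefore $O(L)$, and (2) gives the derivative bounds. If $f_{\min}\ge0$, then $L\asymp e^{-f_{\min}}$. Otherwise $L\ge c$. This proves (a).

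For (b), let $X_I=\sum_{i\in I}e^{-f_i}$. Then $\pi_i=a_I\chi'(X_I)e^{-f_i}/L$ for $i\in I$, and $x\chi'(x)=\chi(x)(1+O(x))$. The bounds on $\pi$ follow. They give $\sum_i\pi_if_i=f_{\min}+O(1)=\Lambda+O(1)$. Now apply the last inequality of (2). ∎

Put $\Gamma(u,\rho)=\rho^{-H}\Lambda(\rho u)$ and $\xi(u,\rho)=\nabla_u\Gamma=\rho^{1-H}\nabla\Lambda(\rho u)$. For bounded $u$, Lemma 1 gives $\Gamma_+=\gamma_++O(1/\rho)$. On compact subsets of $\{\gamma>0\}$ and for large $\rho$, it gives

$$
\rho\,\partial_\rho\Gamma=u^\top\xi-H\Gamma=O(1/\rho),\qquad\|\xi\|\asymp1.\tag{12}
$$

The map $\mathcal D$ is thus nonempty-valued and locally bounded. By its definition it has a closed graph and is homogeneous of degree $H-1$. Each $\xi\in\mathcal D(u)$ satisfies

$$
H\gamma(u)=\xi^\top u\le\|\xi\|_1\|u\|_\infty.\tag{13}
$$

By Lemma 1(b), each such $\xi$ is a convex combination of vectors $z_i\in\mathcal D_i(u)$ with $i$ active.

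**The clock.** Suppose that (6) holds, and put

$$
\tau_t=\rho_{t+1}^H-\rho_t^H=\log(1+H\rho_t^{H-1}\sigma_t\eta_t).
$$

Convexity of $\rho\mapsto\rho^H$ gives $\rho_{t+1}-\rho_t\le\sigma_t\eta_t$. Hence $\rho_t\le C_\rho(1+S_t)$ for a constant $C_\rho$, and $\theta_t=O(\rho_t^{-\delta})$. Now (4) gives

$$
\tau_t=H\rho_t^{H-1}\sigma_t\eta_t(1+O(\theta_t))=O(\theta_t),\qquad\rho_{t+1}-\rho_t=\sigma_t\eta_t(1+O(\theta_t)).\tag{14}
$$

In particular $\rho_t/S_t\to\sigma$ and $\rho_t^Hh_t=O(\theta_t)$. Since $\rho_t\to\infty$, both $\sum_t\tau_t$ and $\sum_th_t$ diverge. If $\sigma>0$, then (5) also gives $\log(1/\epsilon_t)/S_t^H\to\kappa$.

### Proof of Proposition 1

For constant $\epsilon$ we have $T_t\asymp S_t$ and $\sigma_t=O(1/S_t)$, so the rate is $0$. The case $p>H$ is immediate.

Let $0<p\le H$. The terms of $T_t$ with $S_s\le S_t/2$ form a superpolynomially small fraction of the sum. On each remaining step, $e^{\kappa_0S^p}$ changes by a factor $1+O(\theta_t)$. Comparison with $\int_0^{S_t}e^{\kappa_0S^p}dS$ gives

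$$
T_t\epsilon_t=\frac{1+O(\theta_t+S_t^{-p})}{\kappa_0pS_t^{p-1}}.
$$

Hence $\rho_t^H=\kappa_0S_t^p+O(\log S_t)$. For some $\delta'>0$ it follows that

$$
\sigma_t=\frac pH\kappa_0^{1/H}S_t^{p/H-1}\big(1+O(S_t^{-\delta'})\big).
$$

This gives (6) with the stated rates. ∎

### Proof of Proposition 2

At a critical point $x$, with its vector $\xi$, relation (13) forces $\|x\|_\infty=1$ and $\xi^\top x=\|\xi\|_1$. Thus $x$ is an $\ell_\infty$-KKT point.

For finiteness, let $\omega(y)=2y/(1+y^2)$ act on coordinates. It maps $\mathbb R^N$ into the unit cube and maps the cube onto itself. Define

$$
Y(y,\zeta)=\Gamma(\omega(y),\zeta^{-2})\qquad\text{on }(-2,2)^N\times(0,1).
$$

Take $u_k\to x$ and $\rho_k\to\infty$ with $\xi(u_k,\rho_k)\to\xi$. After moving the factor $\|u_k\|_\infty\to1$ into $\rho_k$, we may assume that $u_k=\omega(y_k)$ with $y_k$ in the cube. Pass to a subsequence with $y_k\to y$.

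The point $y$ maximizes $\xi^\top\omega$ over $\mathbb R^N$, so the gradient of $\xi^\top\omega$ vanishes there. Hence $\nabla_yY\to0$ along $(y_k,\rho_k^{-1/2})$. By (12), $\partial_\zeta Y=O(\zeta)$ along the same sequence. Thus $\gamma(x)$ is one of the finitely many asymptotic critical values of $Y$. ∎

## Appendix B. Control of the Moving Averages

**Lemma 2 (Speed).** *There is a constant $C_\beta$, depending only on $\beta_1$ and $\beta_2$, with $\|d_t\|_\infty\le C_\beta$. Moreover $\limsup_t\|w_t\|_\infty/S_t\le1$.*

*Proof.* Work in one coordinate and set $g_s=0$ for $s<0$. Jensen's inequality and $\beta_1\le\beta_2$ give

$$
m_t^2\le(1-\beta_1)\sum_{k\ge0}\beta_1^kg_{t-k}^2\le\frac{1-\beta_1}{1-\beta_2}\,v_t.
$$

This proves the first claim. The second is trivial if $\beta_2=0$ or if the coordinate of the gradient always vanishes. Otherwise $v_t>0$ from some time $t_1$ on.

Let $\tilde v_t=\beta_1\tilde v_{t-1}+(1-\beta_1)v_t$ with $\tilde v_{-1}=0$, and let $A=(\beta_2-\beta_1)/(1-\beta_2)\ge0$. Substituting $g_s^2=(v_s-\beta_2v_{s-1})/(1-\beta_2)$ turns the middle expression above into $v_t+A(v_t-\tilde v_{t-1})$. Since $1-x\le-\log x$ and $\tilde v_t\ge\tilde v_{t-1}^{\beta_1}v_t^{1-\beta_1}$,

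$$
\frac{m_t^2}{v_t}\le1+\frac A{1-\beta_1}\log\frac{\tilde v_t}{\tilde v_{t-1}}\qquad(t>t_1).
$$

The first claim and Lemma 1(a) give $\log\tilde v_t\le U_t:=C(1+S_t)^H$. With $y_t=U_t-\log\tilde v_t\ge0$, the logarithm above equals $(U_t-U_{t-1})+(y_{t-1}-y_t)$. The first difference tends to zero by (4). Since $\eta_t$ is nonincreasing, summation by parts gives

$$
\sum_{s=t_1+1}^t\eta_s(y_{s-1}-y_s)\le\eta_{t_1+1}y_{t_1}.
$$

The bias corrections tend to one, so $\sum_{s<t}\eta_sd_s^2\le(1+o(1))S_t$. The Cauchy–Schwarz inequality finishes the proof. ∎

By Lemma 2 and (4), every run has a constant $C_*$ with

$$
[w_s]^{H-1}\|w_{s+1}-w_s\|\le C_*\theta_s\qquad\text{for all }s\ge0.\tag{15}
$$

**Uniformity.** The constants and time thresholds in Lemmas 3 and 4, and the threshold $t_0$ in Lemma 5, depend on the run only through $C_*$. Theorem 2 uses this fact.

Put $G_t=L(w_t)[w_t]^{H-1}$, so that $\|g_t\|\le CG_t$. Let $\bar d_t=-g_t/(|g_t|+\epsilon_t)$ be the memoryless direction. The terms of $-g_t^\top\bar d_t$ are nonnegative, and a largest coordinate of $|g_t|$ is also a largest coordinate of $|\bar d_t|$. Therefore

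$$
-g_t^\top\bar d_t\ge\|g_t\|_\infty\|\bar d_t\|_\infty.\tag{16}
$$

**Lemma 3 (Tracking).**

*(a) If $\epsilon_t>0$, then $\|d_t-\bar d_t\|\le C\theta_tG_t/\epsilon_t$.*

*(b) Fix $c_0>0$. At all large times with $\|g_t\|\ge c_0G_t$,*

$$
\|d_t\|_\infty\le(C_\beta+2)\|\bar d_t\|_\infty,\qquad\Lambda_{t+1}-\Lambda_t=(1+O(\theta_t))\,\eta_t\nabla\Lambda(w_t)^\top\bar d_t.
$$

*Proof.* Let $k\le t$, and consider the polygonal path from $w_{t-k}$ to $w_t$. Steps are bounded, so $[w]\le C(1+k)[w_t]$ on this path. Also $\theta_s\le C(1+k)\theta_t$ for $t-k\le s\le t$.

By (15), $\Lambda$ changes by at most $C\theta_s$ on segment $s$. Since $\theta_s$ decreases to zero, the loss on the path is at most

$$
L(w_t)\exp\Big(C\sum_{s<k}\theta_s\Big)=e^{o(k)}L(w_t),
$$

uniformly in $t$. The Hessian bound in Lemma 1 and (15) now give

$$
\|g_{t-k}-g_t\|\le Ce^{o(k)}\theta_tG_t.
$$

This bound also holds for $k>t$, where $g_{t-k}=0$ and $1\le C(1+k)\theta_t$. Sum it against the geometric weights, using Minkowski's inequality for $\sqrt{v_t}$. Bias correction adds a relative error $O(\beta_2^t)=O(\theta_t)$. Thus

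$$
\|\hat m_t-g_t\|+\big\|\sqrt{\hat v_t}-|g_t|\big\|\le C\theta_tG_t.\tag{17}
$$

In each coordinate,

$$
(|g_t|+\epsilon_t)(d_t-\bar d_t)=(|g_t|-\sqrt{\hat v_t})\,d_t+g_t-\hat m_t=O(\theta_tG_t).
$$

This proves (a). Multiplying by $|\bar d_t|$ also gives

$$
|g_t^\top(d_t-\bar d_t)|\le C\theta_tG_t\|\bar d_t\|_\infty.\tag{18}
$$

In case (b), (17) gives $\|\hat m_t\|_\infty\le2\|g_t\|_\infty$ for large $t$. Hence $\|d_t\|_\infty(\|g_t\|_\infty+\epsilon_t)\le(C_\beta+2)\|g_t\|_\infty$, which is the first claim.

By Lemma 1 and (15), the Taylor remainder of $\Lambda$ over step $t$ is at most $C\theta_t\eta_t[w_t]^{H-1}\|d_t\|$. By (16), both this remainder and the error from (18) are $O(\theta_t)$ times $\eta_t\nabla\Lambda(w_t)^\top\bar d_t$. ∎

### Proof of Proposition 3

The hypotheses and Lemma 1 give $y_t:=\Lambda_t^{1/H}\asymp\|w_t\|\to\infty$ and $\|g_t\|\asymp G_t$. It suffices to find a cluster point of $y_t/\rho_t$ in $(0,\infty)$. Lemma 3(b) and (16) give

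$$
y_{t+1}-y_t\asymp\eta_t\frac{G_t}{G_t+\epsilon_t}.
$$

At rate $\infty$, the bound $\Lambda_t=O(S_t^H)$ implies $\epsilon_t/G_t\to0$. Hence $y_t\asymp S_t=\rho_t$.

At finite rate, consecutive terms of $y_t/\rho_t$ have ratio tending to one. We therefore need only exclude the limits $0$ and $\infty$. By (5),

$$
G_t/\epsilon_t=H\sigma_t(\rho_t[w_t])^{H-1}e^{\rho_t^H-y_t^H}.
$$

If $y_t/\rho_t\to0$, this is eventually at least $\sigma_t$, so $y_{t+1}-y_t\ge c(\rho_{t+1}-\rho_t)$. If $y_t/\rho_t\to\infty$, it is $o(\sigma_t)$, so $y_{t+1}-y_t=o(\rho_{t+1}-\rho_t)$. Each conclusion contradicts its premise. ∎

## Appendix C. Complete Dynamic Proof

### The gradient relative to the schedule

In this subsection and the next, $\kappa<\infty$. Define

$$
\mu(u,\rho)=\rho^{2H-2}e^{\rho^H}L(\rho u),\qquad\mu_t=\mu(u_t,\rho_t),\qquad\xi_t=\xi(u_t,\rho_t).
$$

The following identities are exact:

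$$
P=H\rho^{-H}\mu,\qquad q_t=H\mu_t\xi_t,\qquad\bar d_t=\sigma_tJ_{\sigma_t}(q_t).
$$

For bounded $u_t$ we also have $G_t/\epsilon_t\le C\sigma_t\mu_t$. By (14) and (15), $\log(\mu_{t+1}/\mu_t)=O(\theta_t)$ at all times.

Call a compact set $K\subset\{\gamma>0\}$ *regular* if $\|\xi\|_1>\sigma H$ for all $u\in K$ and $\xi\in\mathcal D(u)$.

**Lemma 4 (Drift).** *For regular $K$ there are $Q\ge1$ and $c>0$, independent of the run, such that at all large times*

$$
u_t\in K\ \text{ and }\ \mu_t\ge Q\quad\Longrightarrow\quad\log(\mu_{t+1}/\mu_t)\le-c\,\tau_t.
$$

*If $\sigma=0$, every compact $K\subset\{\gamma>0\}$ is regular, and one can take $c=2$.*

*Proof.* By (12), Lemma 3(b) applies when $u_t$ lies in a compact subset of $\{\gamma>0\}$. Together with (14), it gives

$$
\log\frac{\mu_{t+1}}{\mu_t}=\tau_t\Big[1+o(1)-\frac{1+o(1)}H\,\xi_t^\top J_{\sigma_t}(q_t)\Big].\tag{19}
$$

Let $\ell>\sigma H$ be the minimum of $\|\xi\|_1$ over $\xi\in\mathcal D(u)$ and $u\in K$. Then $\|\xi_t\|_1\ge\ell-o(1)$ whenever $u_t\in K$. Choose $M$ with $M\ell>H$ and $\sigma M<1$.

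The gradient of $B_{\sigma_t}$ at $J_{\sigma_t}(q)$ is $q$. Convexity and nonnegativity of $B_{\sigma_t}$ therefore give $q^\top J_{\sigma_t}(q)\ge q^\top y-B_{\sigma_t}(y)$. Taking $y=M\operatorname{sign}\xi_t$ yields

$$
\xi_t^\top J_{\sigma_t}(q_t)\ge M\|\xi_t\|_1-C_M/\mu_t.
$$

Substitute this into (19) and take $Q$ large. If $\sigma=0$, regularity follows from (13), and $M$ can be taken arbitrarily large. ∎

In particular, at large times, $u_t\in K$ and $\mu_t\le2Q$ imply $\mu_{t+1}\le2Q$. Indeed $\mu$ decreases if $\mu_t\ge Q$, and otherwise it grows by a factor $1+o(1)$ at most.

### Trapping and finite length

**Lemma 5 (Trapping).** *For all $b>0$, $Q_0\ge1$, and $\alpha\in(0,1]$, there is $t_0$ with the following property. Suppose that at some time $t_1\ge t_0$,*

$$
u_{t_1}\in\Omega_\sigma,\qquad B_\sigma(u_{t_1})\le b,\qquad\mu_{t_1}\le Q_0.
$$

*Then (A) holds and $B_\sigma(u_*)\le B_\sigma(u_{t_1})+\alpha$. Moreover $B_\sigma(u_*)$ lies in a finite set that depends neither on $\alpha$ nor on the run.*

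*Proof.* **Step 1: the region.** The set $\{B_\sigma\le b+2\}$ is compact in $\Omega_\sigma$. Choose $\gamma_0\in(0,1)$ larger than the maximum of $\sigma\|u\|_\infty$ on it. By (13), the set $K=\{B_\sigma\le b+2,\ \gamma\ge\gamma_0\}$ is regular. Take $Q\ge Q_0$ as in Lemma 4, and define

$$
\mathcal R=\{(u,\rho):u\in\Omega_\sigma,\ B_\sigma(u)<b+2,\ \mu(u,\rho)<3Q,\ \rho>\bar\rho\}.
$$

On $\mathcal R$ we have $\Lambda(\rho u)\ge\rho^H-\log3Q$, so $\gamma(u)\ge1-O(1/\rho)$. Fix $\bar\rho$ so large that $u\in K$ and $f_{\min}(\rho u)\ge0$ on $\mathcal R$. There,

$$
0<P\le C\rho^{-H},\qquad\|\nabla_uP\|\le C,\qquad\|\nabla_u^2P\|\le C\rho^H,\qquad|\rho\,\partial_\rho P|\le C/\rho.\tag{20}
$$

The first three bounds follow from Lemma 1(a). For the last, put $w=\rho u$ and use Lemma 1(b) with $\rho^H-\Lambda=\log\mu-(2H-2)\log\rho$:

$$
\rho\,\partial_\rho P=P\,\big(H-2+H\rho^H-w^\top\nabla\Lambda\big)=H\rho^{-H}\mu\,\big(H\log\mu+O(\rho^{H-1})\big).
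$$

The bound follows because $\mu|\log\mu|$ is bounded for $\mu<3Q$.

**Step 2: descent.** Introduce $\zeta=\rho^{-\delta/4}$ and the energy

$$
E(u,\zeta)=B_\sigma(u)+P(u,\rho)+\zeta^2.
$$

Write $E_t=E(u_t,\zeta_t)$ and $r_t=\|\nabla_uE(u_t,\zeta_t)\|=\|\nabla B_\sigma(u_t)-q_t\|$. Suppose that $t$ is large and

$$
B_\sigma(u_t)\le b+1,\qquad\mu_t\le2Q.\tag{21}
$$

Then $q_t$ is bounded, and Lemma 3(a) and (6) give

$$
d_t/\sigma_t=J_\sigma(q_t)+O(\rho_t^{-\delta}).\tag{22}
$$

Combining this with (14) and the identity $u_{t+1}=(1-h_t)u_t+\eta_td_t/\rho_{t+1}$ proves (11).

Move from $(u_t,\rho_t)$ to $(u_{t+1},\rho_t)$ and then to $(u_{t+1},\rho_{t+1})$. Along these two segments, $u$ changes by $O(h_t)$ and $\log\mu$ changes by $O(\rho_t^Hh_t)=o(1)$. Both segments therefore lie in $\mathcal R$.

The map $J_\sigma$ is $1$-Lipschitz, and it is strongly monotone on bounded sets. Since $u_t=J_\sigma(\nabla B_\sigma(u_t))$,

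$$
(\nabla B_\sigma(u_t)-q_t)^\top(J_\sigma(q_t)-u_t)\le-cr_t^2,\qquad\|J_\sigma(q_t)-u_t\|\le r_t.
$$

The gradient of $B_\sigma$ is Lipschitz on $\{B_\sigma\le b+2\}$. By (11) and (20), the change in $B_\sigma+P$ is thus at most

$$
-ch_tr_t^2+Ch_t\big(\rho_t^{-\delta}+\rho_t^Hh_t+\rho_t^{-1}\big)\le-ch_tr_t^2+Ch_t\zeta_t^4.
$$

Also $\zeta_{t+1}^2=\zeta_t^2(1-h_t)^{\delta/2}\le\zeta_t^2(1-\delta h_t/2)$. For large $t$ this decrease absorbs the error term, and we obtain

$$
E_{t+1}\le E_t-ch_t(r_t+\zeta_t)^2,\qquad\|u_{t+1}-u_t\|\le Ch_t(r_t+\zeta_t).\tag{23}
$$

Take $t_0$ so large that also $E_{t_1}\le B_\sigma(u_{t_1})+\alpha$. Then (21) holds for all $t\ge t_1$ by induction. Its first part follows from $B_\sigma(u_{t+1})\le E_{t+1}\le E_{t_1}\le b+1$, and its second part from Lemma 4.

**Step 3: finite length.** In the coordinates $(u,\zeta)$, the set $\mathcal R$ is bounded, open, and definable, and $E$ is definable and $C^1$ on it. By (20) and $\rho^{-1}\le\zeta^4$, we have $\partial_\zeta E=2\zeta+O(\zeta^3)$. Hence $\|\nabla E(u_t,\zeta_t)\|\le C(r_t+\zeta_t)$.

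The sequence $E_t$ decreases strictly to some $E_\infty\ge0$. Kurdyka's inequality at level $E_\infty$, concavity of $\psi$, and (23) give, for large $t$,

$$
\psi(E_t-E_\infty)-\psi(E_{t+1}-E_\infty)\ge\frac{E_t-E_{t+1}}{\|\nabla E(u_t,\zeta_t)\|}\ge ch_t(r_t+\zeta_t).
$$

Summing shows that $\sum_th_t(r_t+\zeta_t)<\infty$. By (23), the sequence $u_t$ has finite length. Its limit $u_*$ lies in $K$, and $B_\sigma(u_*)=E_\infty\le B_\sigma(u_{t_1})+\alpha$.

**Step 4: KKT conditions.** We have $\xi_t^\top J_{\sigma_t}(q_t)\le C\mu_t$. By (19), $\log\mu_t$ therefore increases by at least $\tau_t/2$ whenever $t$ is large and $\mu_t$ is below a small constant. Since $\sum_t\tau_t=\infty$ and $\mu_{t+1}/\mu_t\to1$, it follows that $\mu_t\asymp1$. Hence $\gamma(u_*)=1$ and $\|q_t\|\asymp1$, which is the stated gradient estimate.

Since $\sum_th_t=\infty$, we have $r_t\to0$ along a subsequence. Refine it so that $\mu_t\to\mu_*$ and $\xi_t\to\xi\in\mathcal D(u_*)$. Then $\nabla B_\sigma(u_*)=H\mu_*\xi$. As $\xi$ is a convex combination of active limiting gradients, this proves (9).

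The same subsequence shows that $B_\sigma(u_*)$ is an asymptotic critical value of $E$ on $\mathcal R$. There are finitely many such values, and $\mathcal R$ depends neither on $\alpha$ nor on the run.

**Step 5: the limits (10).** Suppose that $\mathcal D_i(u_*)=\{z_i\}$ for each active $i$. Let $Z$ have these vectors as rows. By (2), $Zu_*=H\mathbf 1$. For active $i\in I$, put

$$
\lambda_{i,t}=Ha_I\rho_t^{2H-2}e^{\rho_t^H-f_i(w_t)}.
$$

These numbers are bounded, and the analogous numbers for inactive $i$ tend to zero. Hence $q_t=Z^\top\lambda_t+o(1)$.

Following X. Wang et al. (2026), consider the concave function $\Psi(\lambda)=H\mathbf 1^\top\lambda-B_\sigma^\star(Z^\top\lambda)$. Here $B_\sigma^\star$ is the convex conjugate, whose gradient is $J_\sigma$. The mean value theorem for $f_i$, (14), and (22) give

$$
\log\frac{\lambda_{i,t+1}}{\lambda_{i,t}}=\frac{\tau_t}H\big(\partial_i\Psi(\lambda_t)+o(1)\big).
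$$

Consequently

$$
\Psi(\lambda_{t+1})-\Psi(\lambda_t)=\frac{\tau_t}H\Big(\sum_i\lambda_{i,t}\,\partial_i\Psi(\lambda_t)^2+o(1)\Big).
$$

If the sum vanishes at some $\lambda\ge0$, then $\lambda$ maximizes $\Psi$ over the coordinate subspace given by its support. So $\Psi$ takes only finitely many values at such points. If $\Psi(\lambda_t)$ did not converge, it would cross some other level downward infinitely often. The sum would vanish at a cluster point of $\lambda_t$ along those times, a contradiction. Thus $\Psi(\lambda_t)$ converges.

Since $Zu_*=H\mathbf 1$, we have $\Psi(\lambda_t)=q_t^\top u_*-B_\sigma^\star(q_t)+o(1)$. The function $q\mapsto q^\top u_*-B_\sigma^\star(q)$ has the unique maximizer $\nabla B_\sigma(u_*)$. Step 4 shows that $q_t$ approaches this maximizer along a subsequence, so $\Psi(\lambda_t)$ tends to the maximum. The bounded sequence $q_t$ therefore converges to $\nabla B_\sigma(u_*)$, and (22) gives $d_t/\sigma_t\to u_*$. ∎

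### Proof of Theorem 1

In case (A), $w_t/S_t\to\sigma u_*$. This point has $\ell_\infty$ norm less than one and margin $\kappa$. Since $\gamma_\infty>0$ for a separating run, (A) forces $\kappa<\gamma_\infty$, and it excludes (B). It remains to show that one of the two cases occurs.

**Rate $\kappa=0$.** At large times with $u_t$ in a fixed compact subset of $\{\gamma>0\}$, Lemma 1(b) gives $N\|w_t\|_\infty\|\nabla\Lambda(w_t)\|_\infty\ge(1-o(1))\Lambda_t$. With (16) and Lemma 3(b), this yields

$$
\Lambda_{t+1}\ge\Lambda_t,\qquad\log\frac{\|w_{t+1}\|_\infty}{\|w_t\|_\infty}\le C_0\log\frac{\Lambda_{t+1}}{\Lambda_t}.\tag{24}
$$

The constant $C_0=2N(C_\beta+2)$ does not depend on the compact set.

Let $u_{t_k}\to\bar u$ with $\bar\gamma=\gamma(\bar u)>0$, and put

$$
K=\Big\{u:\gamma(u)\ge2^{-H-1}\bar\gamma,\ \ \|u\|_\infty\le2\|\bar u\|_\infty\big(1+2^{H+2}/\bar\gamma\big)^{C_0}\Big\}.
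$$

Take $Q$ from Lemma 4 with $c=2$. For large $k$, write $R=\rho_{t_k}$. Let $t'\ge t_k$ be the first time at which $\mu_{t'}\le Q$ or $\rho_{t'}>2R$.

For $t_k\le t<t'$, the inequality $\mu_t>1$ gives $\Lambda_t\le2^{H+1}R^H$. Also $\Lambda_{t_k}=(\bar\gamma+o(1))R^H$. Induction with (24) shows that $u_t\in K$ throughout this window. Indeed, $\Lambda_t\ge\Lambda_{t_k}$ gives the margin bound, and $\|w_t\|_\infty\le\|w_{t_k}\|_\infty(\Lambda_t/\Lambda_{t_k})^{C_0}$ gives the norm bound.

We have $\log\mu_{t_k}\le R^H$. If $\rho_{t'}>2R$, Lemma 4 gives $\log\mu_{t'}\le R^H-2(2^H-1)R^H<0$. So $\mu_{t'}\le Q$ in either case. Since steps are bounded, $u_{t'}$ is bounded independently of $k$. Lemma 5 gives (A).

**Rate $\kappa>0$: runs that catch the schedule.** Put $x_t=w_t/S_t$. Its cluster points lie in the unit cube by Lemma 2. Suppose that $\kappa<\infty$ and that some cluster point $\bar x$ either has $\gamma(\bar x)>\kappa$, or has $\gamma(\bar x)=\kappa$ and is not critical. We show that (A) holds.

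In both cases $\|\xi\|_1>H\kappa$ on $\mathcal D(\bar x)$, by (13) or by the definition of criticality. Put $\bar u=\bar x/\sigma$. Then $\gamma(\bar u)\ge1$, and $\|\xi\|_1>\sigma H$ on $\mathcal D(\bar u)$ by homogeneity. A small closed ball $K$ around $\bar u$ is therefore regular. Take $Q$ from Lemma 4.

Let $u_{t_k}\to\bar u$ and write $R=\rho_{t_k}$. Since $\|d_t\|_\infty\le C_\beta$ and $\rho_t\sim\sigma S_t$, there is $\alpha>0$ such that, for large $k$, we have $u_t\in K$ whenever $R\le\rho_t\le(1+2\alpha)R$.

Because $\gamma(\bar u)\ge1$, we have $\log\mu_{t_k}\le o(R^H)$. By Lemma 4, $\mu_t$ is at most $Q$ at some time before $\rho_t$ reaches $(1+\alpha)R$. It then stays at most $2Q$ for the rest of the window.

On the second half of the window, $\|g_t\|/\epsilon_t$ and $G_t/\epsilon_t$ are thus bounded. Lemma 3(a) gives $\|d_t\|_\infty\le1-c$ there. Applying Lemma 2 at the midpoint, we obtain $\|w_t\|_\infty\le(1-c')S_t$ at the end of the window, with $c'>0$ independent of $k$. At that time $u_t$ lies in a fixed compact subset of $\Omega_\sigma$ and $\mu_t\le2Q$. Lemma 5 gives (A).

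**Rate $\kappa>0$: the remaining runs.** We may now assume that every cluster point of $x_t$ has margin at most $\kappa$, and that those of margin $\kappa$ are critical. For $\kappa=\infty$ this is automatic.

The sequence $\Gamma_t=\Lambda_t/S_t^H$ is bounded, and its increments tend to zero. Since $(\Gamma_t)_+-\gamma(x_t)_+\to0$ and the run separates, $0<\limsup_t\Gamma_t\le\kappa$.

At times when $\Gamma_t$ lies in a fixed compact subset of $(0,\kappa)$, we have $\|g_t\|\asymp G_t$ and $\epsilon_t/G_t\to0$. Hence $-g_t^\top\bar d_t=(1+o(1))\|g_t\|_1$, and Lemma 3(b) gives

$$
\Gamma_{t+1}-\Gamma_t=\frac{\eta_t}{S_t}\Big(\|\xi(x_t,S_t)\|_1-H\Gamma_t+o(1)\Big).\tag{25}
$$

Suppose that $\Gamma_t$ does not converge. Since $\mathcal C$ is finite, it crosses some level $c\in(0,\kappa)\setminus\mathcal C$ downward infinitely often. Along a subsequence of those times, $x_t\to x$ and $\xi(x_t,S_t)\to\xi\in\mathcal D(x)$, with $\gamma(x)=c$. By (25), $\|\xi\|_1\le Hc$. Then $x$ is critical and $c\in\mathcal C$, a contradiction. Thus $\Gamma_t\to c_*\in(0,\kappa]$.

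If $c_*=\kappa$, every cluster point is critical by assumption. Let $c_*<\kappa$, and suppose that a cluster point $\bar x$ is not critical. Then the bracket in (25) exceeds a positive constant whenever $t$ is large and $x_t$ lies in a fixed ball around $\bar x$.

We have $\|x_{t+1}-x_t\|\le C\eta_t/S_t$ and $\sum_{t\ge1}\eta_t/S_t=\infty$. After each close approach to $\bar x$, the sequence therefore stays in that ball for a fixed amount of $\sum\eta_t/S_t$. During this stay $\Gamma_t$ rises by a fixed amount, which contradicts its convergence.

Every cluster point is thus critical, with margin $c_*$. Proposition 2 gives (B). ∎

### Proof of Theorem 2

**Part 1.** Let $w_0=Ru$ with $u\in V$, and let $t_R$ be the first time with $\rho_t\ge R$. Then $t_R\to\infty$ as $R\to\infty$, and $T_{t_R}\le Ce^{R^H}$.

Since $\min_V\gamma>1$, there is $c>0$ such that $\|\nabla L\|\le e^{-(1+2c)R^H}$ on the unit ball around $w_0$, for all large $R$. Also $\|d_t\|\le\max_{s\le t}\|g_s\|/\epsilon_t$. By induction, the iterates stay in this ball up to time $t_R$, and their path has length at most

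$$
T_{t_R}\,e^{-(1+2c)R^H}\le e^{-cR^H}.
$$

Hence $u_{t_R}=u+o(1)$ and $\mu_{t_R}\le1$, uniformly for $u\in V$.

It remains to check that (15) holds with a constant independent of $R$ and $u$. If $R\le C_\rho(1+S_s)$, then $[w_s]\le C(1+S_s)$, and (15) follows from (4). Otherwise $s<t_R$, and the left side of (15) is at most $CR^{H-1}e^{-cR^H}\le C/R\le C\theta_s$.

Lemma 5 therefore applies at time $t_R$ once $R$ is large. It gives (A). For any prescribed $\alpha>0$ and sufficiently large $R$, it also gives $B_\sigma(u_*)\le B_\sigma(u)+\alpha$.

**Part 2.** Since $\kappa<\gamma_\infty$, program (8) is feasible. Its minimum $B^*$ is attained because the sublevel sets of $B_\sigma$ are compact. Take the finite set from Lemma 5 for $b=B^*+1$ and $Q_0=1$. Choose $\alpha\in(0,1/2)$ so that this set does not meet $(B^*,B^*+2\alpha]$.

Scaling a minimizer slightly outward shows that the open set $\{u\in\Omega_\sigma:\gamma(u)>1,\ B_\sigma(u)<B^*+\alpha\}$ is nonempty. Let $V$ be a closed ball inside it. By Part 1, every run from $Ru$, with $u\in V$ and $R$ large, has a feasible limit with $B_\sigma(u_*)\le B^*+2\alpha$. The choice of $\alpha$ forces $B_\sigma(u_*)=B^*$. These initializations contain an open set. ∎

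## Appendix D. Proof of Theorem 3

Read all norms as in Theorem 3, with $\|\cdot\|$ the Frobenius norm. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ remain dual, and $\|\cdot\|_1\le N\|\cdot\|_\infty$. The proofs above use the coordinate structure only through the facts checked below.

**Barrier.** Let $A$ and $A'$ be symmetric matrices with eigenpairs $(\alpha_i,e_i)$ and $(\alpha'_j,e'_j)$. For a scalar function $\phi$,

$$
e_i^\top(\phi(A)-\phi(A'))e'_j=(\phi(\alpha_i)-\phi(\alpha'_j))\,e_i^\top e'_j.
$$

Apply this to the symmetric dilations of rectangular blocks. It shows that an odd function acting on singular values keeps its Lipschitz and strong monotonicity constants in the Frobenius norm.

Thus $J_\sigma$ is $1$-Lipschitz and strongly monotone on bounded sets. Its inverse $\nabla B_\sigma$ is monotone, and it is Lipschitz on the sublevel sets of $B_\sigma$, which are compact in $\Omega_\sigma$. On bounded sets, $J_{\sigma_t}-J_\sigma=O(|\sigma_t-\sigma|)$.

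**Unit ball.** In Proposition 2, use $\omega(Y)=2Y(I+Y^\top Y)^{-1}$ on each block. This smooth map sends every matrix into the spectral unit ball and maps that ball onto itself. In Lemma 4, replace $\operatorname{sign}\xi_t$ by the blockwise polar factor of $\xi_t$.

**Update.** Lemma 2 holds with $C_\beta=1$, since $\|d_t\|_\infty\le1$. Also $\|d_t\|\le\|\hat m_t\|/\epsilon_t$ when $\epsilon_t>0$. Define $\bar d_t$ from $g_t$ in the way that $d_t$ is defined from $\hat m_t$. At finite rate, $\bar d_t=\sigma_tJ_{\sigma_t}(q_t)$ as before.

The estimate for $\hat m_t$ in (17) is unchanged, with $\beta_1$ in place of $\beta_2$. Together with the Lipschitz property above, it gives Lemma 3(a).

Finally, let $\varphi(m)=\sum\varsigma^2/(\varsigma+\epsilon_t)$, summed over the singular values of $m$. Then $-g_t^\top\bar d_t=\varphi(g_t)=\|g_t\|_1+O(\epsilon_t)$, and keeping only the largest singular value gives (16). Moreover,

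$$
-g_t^\top d_t=\varphi(\hat m_t)+(\hat m_t-g_t)^\top d_t.
$$

Under the hypothesis of Lemma 3(b), $\|\hat m_t\|_\infty\le2\|g_t\|_\infty$, so $\|d_t\|_\infty\le2\|\bar d_t\|_\infty$. The derivative of $\varsigma^2/(\varsigma+\epsilon_t)$ is at most $2\varsigma/(\varsigma+\epsilon_t)$. Weyl's inequality for singular values therefore gives

$$
|\varphi(\hat m_t)-\varphi(g_t)|\le C\|\hat m_t-g_t\|\,\|\bar d_t\|_\infty.
$$

This proves (18) under that hypothesis, and Lemma 3(b) follows as before. The rest of Appendices A to C applies without change. ∎
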